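# Limits of Per-Thing Guarantees in Online Fog Computing With Gradient Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—The "thing-adaptive" saddle-point method of Chen, Ling, Shen, and Giannakis gives every link and server of a fog network its own learning rate, but its regret bound covers only the total delay. This paper asks when each thing can have dynamic regret proportional to its own gradient bound, together with small dynamic fit. Convex delays change arbitrarily and are observed only at the current decision, and $V$ bounds the variation of the least-norm per-slot minimizers over $T$ slots. Under the maximum-delay criterion, normalized per-node regret plus fit can be forced to be linear in $T$, with three nodes and arbitrarily small $V$. Under the aggregate-delay criterion, two tasks sharing an $N$-node network can force $\Omega(\min\{T,2^{N/3}V\}/N)$ on every deterministic learner. In contrast, $\mathcal O((1+V)\log^2T)$ is attainable on every fixed single-task network with nondecreasing aggregate delays. For separable costs and general linear equalities, the optimal deterministic tracking error per unit of variation is a condition number of the constraint matrix alone, up to dimension factors and additive logarithmic terms, until the error becomes linear in $T$. The upper bounds need no smoothness or strong convexity. The learner attaining them is centralized and not computationally efficient.**

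***Index Terms*—Circuit imbalance, dynamic regret, fog computing, heterogeneous tasks, lower bounds, online learning.**

## I. Introduction

Fog networks serve devices whose delays differ by orders of magnitude. To handle this, Chen, Ling, Shen, and Giannakis [1] proposed the thing-adaptive online saddle-point (TAOSP) method, which scales each coordinate of the gradient step separately. If the per-slot minimizers have variation $V\ge1$, its dynamic regret is $\mathcal O(T^{7/8}V)$ and its dynamic fit is $\mathcal O(\max\{T^{15/16},T^{7/8}\sqrt V\})$.

These bounds can be improved in two ways. One is to lower the powers of $T$. The other is to make the guarantee itself thing-adaptive. The regret bound in [1] scales with the sum of all gradient bounds, so it can exceed the entire delay of a lightweight device. Such a device needs a bound on its own excess delay, at its own scale.

Earlier work mostly concerns the first improvement. Total regret under time-varying constraints is studied in [2]–[4]. In particular, [4] attains $\mathcal O(\sqrt{T(1+V)})$ regret and violation using projections onto the revealed constraint sets. The coordinate-wise bounds of [5] are optimal on boxes, where things are not coupled.

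Per-thing bounds would follow from tracking the minimizer in distance. Such results usually assume smoothness and strong convexity [6], and for general costs the error must grow with their condition number [7]. Without strong convexity, recent results control gaps in objective value instead [8], [9], although a scalar target can be tracked by bisection [10]. For one fixed separable cost, proximity scaling locates the minimizer without curvature assumptions [11]. That method queries the same cost repeatedly, whereas here both costs and demands may be replaced after every query.

The contributions are as follows. All concern learners that, like TAOSP, observe delays only at their current decision.

1) Under the maximum-delay criterion of [1], sublinear normalized per-node regret and sublinear fit cannot both be guaranteed, even with randomization (Section IV-A).
2) For separable costs under linear equalities, we give a tracking lower bound for every constraint matrix with a nontrivial kernel. We also construct two-task networks in which per-thing guarantees have a price exponential in the number of nodes (Sections IV-B and IV-C).
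3) We give a deterministic tracker that matches the matrix lower bound in fixed dimension, up to additive logarithmic terms. On a fixed single-task network with nondecreasing aggregate delays, it bounds the fit and every normalized per-thing regret by $\mathcal O((1+V)\log^2T)$ (Section V).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. For vectors, $|\cdot|$ is the $\ell_\infty$-norm, and $\operatorname{dist}$ is the corresponding distance. The positive part $[\cdot]^+$ is entry-wise. We write $\mathbf v\sqsubseteq\mathbf w$ if each $v_i$ lies between $0$ and $w_i$.

## II. Online Fog Offloading Model

This section recalls the model of [1] and specifies the feedback.

### A. Network and Delay Criteria

In slot $t$, node $n$ receives demand $d_t^n\ge0$. It sends $\chi^n$ to the cloud, sends $x^{nk}$ to neighbor $k$, and processes $x^{nn}$ locally. Its unserved workload is

$$g_t^n(\mathbf x):=d_t^n+\sum_{k\ne n}x^{kn}-\sum_{k\ne n}x^{nk}-\chi^n-x^{nn}.\tag{1}$$

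Thus $\mathbf g_t(\mathbf x)=\mathbf A\mathbf x+\mathbf d_t$ for a fixed incidence matrix $\mathbf A$. The $I$ variables lie in the box $\mathcal X:=\prod_i[0,\bar x_i]$. Let $R:=\|\bar{\mathbf x}\|$ and $R_0:=\min_i\bar x_i/2>0$.

*Aggregate Delay:* Each link or server is a thing, and

$$f_t(\mathbf x):=\sum_i f_t^i(x_i).\tag{2}$$

*Maximum Delay:* Each node is a thing, and

$$f_t(\mathbf x):=\sum_n f_t^n(\mathbf x),\qquad f_t^n(\mathbf x):=\max_k\{c_t^n(\chi^n),\,c_t^{nk}(x^{nk}),\,h_t^n(x^{nn})\}.\tag{3}$$

The per-slot problem minimizes $f_t$ over $\mathcal X$ subject to $\mathbf g_t(\mathbf x)\le\mathbf0$. We also consider two variants.

- In a *multitask network*, (1) is imposed per node and per task, as proposed in [1, Sec. VI]. The delay of a link or server depends on its total load.
- In the *equality model*, the cost is (2), $\mathbf A$ and $\mathbf d_t$ are arbitrary, and the constraint is $\mathbf g_t(\mathbf x)=\mathbf0$.

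### B. Assumptions

A1: Each link or server delay is a convex function on $\mathbb R$.

A2: Each per-slot problem is feasible, and $\mathbf x_t^*$ is its minimizer of least Euclidean norm.

A3: The learner knows $\mathbf A$, $\mathcal X$, and $T$. After playing $\mathbf x_t\in\mathcal X$, it observes $\mathbf d_t$, and the value and right derivative of each link and server delay at its current load.

*Remark 1:* A single-task network with nondecreasing aggregate delays is an instance of the equality model. Indeed, if $g_t^n(\mathbf x_t^*)<0$, some outgoing or processing variable of node $n$ is positive. Reducing it slightly preserves feasibility, does not increase the cost, and decreases the norm. This contradicts A2.

## III. Per-Thing Metrics and Network Parameters

### A. Performance Metrics

Regard each thing's delay as a function of $\mathbf x$, and define

$$\mathrm{Reg}_T^i:=\sum_{t=1}^T\big(f_t^i(\mathbf x_t)-f_t^i(\mathbf x_t^*)\big),\qquad \mathrm{Fit}_T:=\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|.$$

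The dynamic regret of [1] is $\sum_i\mathrm{Reg}_T^i$. Let $G_i$ be the smallest Lipschitz constant, valid in all slots, of the delay of thing $i$ over its admissible loads. Omitting things with $G_i=0$, define the *per-thing shortfall* and the *tracking error* by

$$W_T:=\mathrm{Fit}_T+\max_i\frac{[\mathrm{Reg}_T^i]^+}{G_i},\qquad E_T:=\sum_{t=1}^T\|\mathbf x_t-\mathbf x_t^*\|.$$

Under (2), tracking controls both requirements, because

$$|\mathrm{Reg}_T^i|\le G_iE_T,\qquad \mathrm{Fit}_T\le\|\mathbf A\|E_T.\tag{4}$$

The variation of an instance is $\mathbb V:=\sum_{t=2}^T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|$. It agrees with that of [1] when minimizers are unique, as they are in all our lower bounds.

### B. Two Parameters of the Constraint Matrix

A nonzero vector in $\ker\mathbf A$ is *elementary* if its support is minimal. A set $J$ of coordinates is *determining* if no nonzero vector in $\ker\mathbf A$ vanishes on $J$. Define

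$$\kappa:=\max_{\mathbf z\text{ elementary},\ z_j\ne0}\frac{|\mathbf z|}{|z_j|},\qquad \gamma:=\max_{J\text{ determining}}\ \max_{\mathbf0\ne\mathbf z\in\ker\mathbf A}\frac{\|\mathbf z\|}{\|\mathbf z_J\|},$$

with $\kappa=\gamma=1$ if the kernel is trivial. Here $\kappa$ is the circuit imbalance, and $\gamma$ is a form of the Dikin–Stewart–Todd condition number; see [12]. We have $\kappa\le\gamma$, since the zero coordinates of an elementary vector together with any one of its nonzero coordinates form a determining set.

We use two classical facts.

F1 [12, Lemma 2.1]: Every $\mathbf w\in\ker\mathbf A$ is a sum of at most $I$ elementary vectors $\mathbf z\sqsubseteq\mathbf w$.

F2 [12, Th. 3.4]: Totally unimodular matrices, including the matrix of (1), have $\kappa=1$.

## IV. Lower Bounds

Each construction hides the minimizer in a narrow moving window. For $a>0$, let

$$\psi^\pm(s):=\max\{|s|,\ a+|s\mp a|/3\}.\tag{5}$$

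These functions are convex and 1-Lipschitz. The function $\psi^\pm$ attains its minimum $a$ only at $s=\pm a$, and both equal $|s|$ when $|s|\ge2a$.

Call a slot a *hit* if the decision puts the argument of some $\psi^\pm$ in $[-2a,2a]$. Two instances differing only in the sign give identical feedback in every other slot. With the same internal randomness, a learner therefore acts identically on them through the first hit.

### A. Maximum Delay

*Theorem 1:* There is a three-node network with constant demands for which the following holds under (3) and A1–A3. For every $T$, every $V>0$, and every possibly randomized learner, some sequence of nondecreasing 1-Lipschitz delays has $\mathbb V\le V$ and

$$\mathbb E[W_T]\ge T/4.$$

*Proof:* See Appendix A. ∎

The maximum lets a steep cloud link set the optimal load of a much less sensitive link. A tiny unobserved change in the first then moves the second by a constant.

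### B. Separable Costs

With separable costs, the available amplification is determined by $\mathbf A$.

*Theorem 2:* Consider the equality model under A1–A3, with $\ker\mathbf A\ne\{\mathbf0\}$. Fix $T$ and $V>0$. For every deterministic learner, some instance with $G_i\le1$ and $\mathbb V\le V$ has

$$E_T\ge\min\{R_0T/4,\ \gamma V/6\}.\tag{6}$$

If $\gamma\ge I$, then for every randomized learner some such instance has

$$\mathbb E[E_T]\ge\min\{R_0T/18,\ \sqrt{\gamma/I}\,V/36\}.\tag{7}$$

*Proof:* See Appendix B. ∎

*Corollary 1:* For every even $N$, there is an $N$-node single-task network on which nondecreasing aggregate delays with $\mathbb V\le V$ can force $E_T\ge\min\{T/4,NV/12\}$ on every deterministic learner obeying A3.

*Proof:* See Appendix B. ∎

### C. Two Tasks Sharing a Network

Two-commodity flows can encode general linear programs [13]. The next result uses a doubling construction in that spirit.

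*Theorem 3:* For every $N$ divisible by three, there is an $N$-node two-task network for which the following holds under aggregate delay and A1–A3. For every $T$, $V>0$, and deterministic learner, some sequence of demands and increasing delays with $G_i\le7/2$ has $\mathbb V\le V$ and

$$W_T\ge\frac{\min\{T,\ 2^{N/3}V\}}{84N}.\tag{8}$$

For randomized learners and $V\le1$, the corresponding bound is $\mathbb E[W_T]\ge\min\{T,2^{N/3}V/T\}/(224N)$.

*Proof:* See Appendix C. ∎

*Remark 2:* These results bound per-thing performance and tracking error, not total regret. They use piecewise linear delays, and they depend on A3. A learner that observed entire delay functions could play $\mathbf x_{t-1}^*$ and obtain $E_T\le R+\mathbb V$.

## V. Tracking Without Curvature Assumptions

This section works in the equality model under A1–A3. Write $\mathbf u_t:=\mathbf x_t^*$ and $\mathcal P_t:=\{\mathbf x\in\mathcal X:\mathbf g_t(\mathbf x)=\mathbf0\}$. The learner knows $\mathcal P_{t-1}$ before slot $t$.

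### A. Algorithm Development

Let $\mathbf c$ be the vector of derivatives observed at $\mathbf x$ in slot $t$, and set

$$\mathcal H:=\{\mathbf v:\mathbf c^\top\mathbf v<0\}\cup\{\mathbf v:\mathbf c^\top\mathbf v=0,\ \mathbf x^\top\mathbf v<0\}.$$

Both $\mathcal H$ and its complement are convex and invariant under positive scaling. The first lemma is the exchange argument behind separable proximity theorems such as [11].

*Lemma 1:* Let $\mathbf x\in\mathcal X$ and $\mathbf0\ne\mathbf v\in\ker\mathbf A$. If $v_i(u_{t,i}-x_i)>0$ whenever $v_i\ne0$, then $\mathbf v\in\mathcal H$.

*Proof:* See Appendix D. ∎

The hypothesis involves only signs, so one observation can exclude a whole neighborhood of a candidate minimizer, whatever the scales of the delays. Call $(\mathbf y,\rho)$ a *guess* if $\mathbf y\in\mathcal P_{t-1}$ and $\rho>0$. It is *wrong* if $|\mathbf u_t-\mathbf y|\ge\rho$.

*Lemma 2:* Let $\mathcal S_1,\mathcal S_2$ be nonempty finite families of positively weighted guesses, and let $s>0$. Before slot $t$, the learner can choose $\mathbf x\in\mathcal P_{t-1}$ with the following properties.

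1) The distance from $\mathbf x$ to the convex hull of the points of $\mathcal S_1$ is at most $s+I\kappa\max_{\mathcal S_1}\rho$.
2) Suppose $|\mathbf y-\mathbf x|>I\kappa\rho$ for every guess in $\mathcal S_2$. After playing $\mathbf x$, the learner can mark a set of wrong guesses that carries at least $1/(I+1)$ of the weight of one family.

*Proof:* See Appendix D. ∎

Choosing a query as a generalized centerpoint through a fixed-point theorem is an idea from work on contraction maps [14], [15]. Here the first family also keeps the query near the current estimate, which limits the cost of exploration.

Weighted majority over candidate trajectories, as in [16], turns Lemma 2 into a membership test that tolerates drift. Let $M$ be the least positive integer with $M\ge2\ln(103T(3I\kappa+M+1))$, and set

$$\Gamma:=3I\kappa+M+1,\qquad n:=64I^2M,\qquad\Lambda:=3\Gamma/M.$$

Then $M=\mathcal O(\log(2I\kappa T))$ and $\Lambda\ge3$.

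*Lemma 3:* For each nonempty closed box $\mathcal K\subseteq\mathcal X$ and each $s\ge R/(100T)$, there is a procedure $\mathrm{Test}(\mathcal K,s)$ that uses at most $2n$ slots and plays within distance $3s$ of $\mathcal K$. Let $\mathbf u$ be the minimizer of the slot before the test, and let $\nu$ be the $\ell_\infty$ variation of the minimizers from that slot through the end of the test.

1) If it answers NO, then $\mathbf u\notin\mathcal K$ or $\Lambda\nu>s$.
2) If it answers YES, then $\operatorname{dist}(\mathbf u,\mathcal K)\le10\max\{s,\Lambda\nu\}$.

*Proof:* See Appendix E. ∎

The tracker repeatedly shrinks a box $\mathcal Q(\mathbf y,r):=\{\mathbf x\in\mathcal X:|\mathbf x-\mathbf y|\le r\}$, and enlarges it when a test fails.

**Algorithm 1** Tracking by Box Tests

1. Play $\mathbf x_1=\mathbf0$. Set $\mathbf y=\mathbf0$ and $r=R$.
2. Repeat the following *cycle* until slot $T$.
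3. For one slot, play a point of $\mathcal P_{t-1}$ nearest to $\mathbf y$ in $\ell_\infty$.
4. For each $i$, run $\mathrm{Test}(\{\mathbf x\in\mathcal Q(\mathbf y,2r):x_i\le y_i\},r/100)$. Set $y_i'=y_i-r/2$ on YES and $y_i'=y_i+r/2$ on NO.
5. Replace $\mathbf y$ by $\mathbf y'$ clipped to $\mathcal X$, and $r$ by $\max\{3r/4,R/T\}$.
6. While $r<R$ and $\mathrm{Test}(\mathcal Q(\mathbf y,r),r/100)$ answers NO, double $r$.

### B. Tracking, Regret, and Fit Analysis

*Theorem 4:* In the equality model under A1–A3, Algorithm 1 satisfies

$$E_T\le CI^{9/2}\Big(\kappa\mathbb V+(R+\mathbb V)\log^2(2I\kappa T)\Big)\tag{9}$$

for an absolute constant $C$. It needs no knowledge of $\mathbb V$ or the $G_i$.

*Proof:* See Appendix F. ∎

*Corollary 2:* Under A1–A3, on every single-task network with nondecreasing aggregate delays, Algorithm 1 attains

$$|\mathrm{Reg}_T^i|\le G_iB_T\ \ \text{for all }i,\qquad\mathrm{Fit}_T\le\|\mathbf A\|B_T,$$

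where $B_T=\mathcal O(I^{9/2}(R+\mathbb V)\log^2(2IT))$.

*Proof:* Combine Remark 1, F2, (4), and (9). ∎

*Corollary 3:* In the equality model under A1–A3, suppose $\ker\mathbf A\ne\{\mathbf0\}$, $\gamma\ge\log^2(2T)$, and $R\le V\le R_0T/\gamma$. The deterministic minimax tracking error over instances with $\mathbb V\le V$ is $\Theta(\gamma V)$, with constants depending only on $I$.

*Proof:* Use (6), (9), and $\kappa\le\gamma\le T$. ∎

*Remark 3:* On a fixed network covered by Corollary 2, every thing has sublinear regret whenever $\mathbb V=o(T/\log^2T)$. The guarantee in [1] requires $\mathbb V=o(T^{1/8})$ and bounds only the total, but it covers general convex problems with a cheap decentralized update.

## VI. Conclusion

With gradient feedback, the extent to which [1] can be made thing-adaptive depends on how things are coupled. Under the maximum-delay criterion, sublinear per-thing shortfall cannot be guaranteed. Under nondecreasing aggregate delays, the price of a per-thing guarantee is polynomial in the network size for one task and can be exponential for two.

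Three questions remain open. The exponent of $I$ in (9) is not shown to be optimal. For randomized learners in fixed dimension, the dependence on $\gamma$ lies between $\sqrt\gamma$ and $\gamma$. Finally, it is not known whether an efficient or decentralized learner can attain Corollary 2.

## Appendix A
## Proof of Theorem 1

The variables are $\chi:=\chi^1$, $x^{12}$, $x^{13}$, $x^{22}$, and $x^{33}$, each with capacity 5. The demands are $(5,0,0)$, so

$$g^1=5-\chi-x^{12}-x^{13},\qquad g^2=x^{12}-x^{22},\qquad g^3=x^{13}-x^{33}.$$

Set $B=\min\{1/2,V/(2T)\}$, $a=B/(8T)$, and $\beta=2/(1+a)$. Draw $\xi_t$ independently and uniformly from $[1,1+B]$.

Link 12 has zero delay and link 13 has delay $x^{13}$. Servers 2 and 3 have delays $\beta x^{22}$ and $x^{33}$. The cloud link has delay $[q_t(\chi)]^+$, where

$$q_t(\chi):=\frac32+\frac1a\Big(\chi-\xi_t+\frac12\psi^\pm(\chi-\xi_t)\Big).$$

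These delays are convex and nondecreasing, with $G_1\le3/(2a)$, $G_2=\beta$, and $G_3=1$. Multiplying all of them by $2a/3$ makes them 1-Lipschitz and affects neither the minimizers nor the definition of $W_T$. We omit this factor below.

*Minimizers:* Let $\theta=\beta a\in(0,1)$, so that $2-\theta=\beta$. Since $f_t^1\ge(1-\theta)x^{13}+\theta q_t(\chi)$, every feasible point satisfies

$$f_t\ge\beta\Big(x^{12}+x^{13}+\chi-\xi_t+\frac{3a}2+\frac12\psi^\pm(\chi-\xi_t)\Big)\ge\beta(5-\xi_t+2a).$$

Equality holds exactly when all constraints are tight, $\chi=\xi_t\pm a$, and $x^{13}=q_t(\chi)=2\pm1$. This point lies in $\mathcal X$, so it is the unique minimizer. Only three coordinates vary with $t$, and $\mathbb V\le\sqrt3BT\le V$.

*Shortfall:* As $\xi_t$ is independent of $\mathbf x_t$, a slot is a hit with probability at most $4a/B$. With probability at least $1/2$ there is no hit, and the decisions agree under both signs.

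Under sign $+$, we have $q_t(\chi)\ge3+(\chi-\xi_t-a)/a$. Hence

$$\sum_t(\chi_t-\xi_t-a)\le\frac32\frac{[\mathrm{Reg}_T^1]^+}{G_1},\qquad\sum_t(x_t^{22}-2+\xi_t+a)=\frac{\mathrm{Reg}_T^2}{G_2}.$$

Under sign $-$, we have $\sum_t(x_t^{33}-1)=\mathrm{Reg}_T^3/G_3$. When the decisions agree, the three left sides add up to

$$\sum_t(\chi_t+x_t^{22}+x_t^{33}-3)=2T-\mathbf1^\top\sum_t\mathbf g_t(\mathbf x_t)\ge2T-\sqrt3\,\mathrm{Fit}_T.$$

Thus $\frac52W_T^++W_T^-\ge2T$ with probability at least $1/2$, and one sign has $\mathbb E[W_T]\ge2T/7$. Some fixed realization of $\{\xi_t\}$ retains this bound. ∎

## Appendix B
## Proofs of Theorem 2 and Corollary 1

Choose $J$ and $\mathbf z$ attaining $\gamma$, with $\|\mathbf z\|=1$ and $\|\mathbf z_J\|=1/\gamma$. Let $J':=\{j\in J:z_j\ne0\}$ and $\mathbf b:=\bar{\mathbf x}/2$. Given numbers $\xi_{t,j}$, define $\mathbf b_t$ by $b_{t,j}=b_j+\xi_{t,j}z_j$ on $J'$ and $b_{t,j}=b_j$ elsewhere. Set $\mathbf d_t=-\mathbf A\mathbf b_t$ and

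$$f_t^j(y)=\begin{cases}|z_j|\,\psi^\pm\big((y-b_{t,j})/z_j\big),&j\in J',\\ |y-b_j|,&j\in J\setminus J',\\ 0,&j\notin J.\end{cases}$$

The point $\mathbf b_t\pm a\mathbf z$ satisfies the equalities and minimizes every summand. Since $J$ is determining, it is the unique minimizer whenever it lies in $\mathcal X$. The two possible minimizers are $2a$ apart in Euclidean norm.

*Deterministic Learners:* Set $a=\min\{R_0/4,\gamma V/(6T)\}$. Simulate the learner, taking $\xi_{t,j}=-3a$ if $(x_{t,j}-b_j)/z_j\ge0$ and $\xi_{t,j}=3a$ otherwise. There are no hits, so this defines the same sequence under both signs.

The minimizers lie within $4a\le R_0$ of $\mathbf b$, and $\mathbb V\le6aT/\gamma\le V$. The two tracking errors sum to at least $2aT$, which proves (6).

*Randomized Learners:* Set

$$\ell=\lceil\sqrt{\gamma/I}\,\rceil,\qquad a=\min\{R_0/9,\ \sqrt{\gamma/I}\,V/(18T)\},\qquad B=4a\ell I.$$

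Draw the $\xi_{t,j}$ independently and uniformly from $[-B,B]$. Draw a fresh uniform sign for each block of $\ell$ slots. Since $\ell\le2\sqrt{\gamma/I}$, the minimizers lie within $a+B/\gamma\le9a$ of $\mathbf b$, and

$$\mathbb V\le2BT/\gamma+2aT/\ell\le18aT\sqrt{I/\gamma}\le V.$$

Condition on the history before a block. A hit occurs in the block with probability at most $2a\ell I/B=1/2$. Otherwise the decisions in the block are the same for both signs. The expected error is therefore at least $a/2$ per slot. Fixing a realization proves (7). ∎

*Proof of Corollary 1:* Let $N=2m$. Take $m$ leaves, each with a server and a link to the first node of a chain of $m$ nodes. The last chain node has a server. Give the leaf variables capacity 2, and the $m$ chain variables capacity $2m$. Then $R_0=1$.

The leaf servers form a determining set. The kernel contains the vector equal to $-1$ on leaf servers, $1$ on leaf links, and $m$ on chain variables. Its ratio $\|\mathbf z\|/\|\mathbf z_J\|$ is at least $m$. Apply the deterministic construction to this pair. The resulting demands are nonnegative.

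Let $\boldsymbol\lambda$ equal $m+1$ at the leaves and $m,m-1,\dots,1$ along the chain. Then $\mathbf p:=-\mathbf A^\top\boldsymbol\lambda\ge\mathbf1$, so adding $p_iy$ to each $f_t^i(y)$ makes it nondecreasing. The added cost is $\boldsymbol\lambda^\top\mathbf d_t-\boldsymbol\lambda^\top\mathbf g_t(\mathbf x)$. The same points are thus the unique minimizers under $\mathbf g_t\le\mathbf0$, and the bound follows. ∎

## Appendix C
## Proof of Theorem 3

*Network:* Let $m=N/3$, with nodes $\mathsf A_k,\mathsf B_k,\mathsf C_k$ for $1\le k\le m$. Stream $k$ arrives at $\mathsf A_k$ and may use only the following routes, each ending at the server of its last node.

- Its main route is $\mathsf A_k\to\mathsf B_k\to\mathsf C_k$.
- For $k\ge2$, it has the detours $\mathsf A_k\to\mathsf A_{k-1}\to\mathsf B_{k-1}$ and $\mathsf A_k\to\mathsf C_{k-1}$.
- Stream 1 may instead use the server at $\mathsf A_1$.

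Streams of equal parity visit disjoint nodes, so the odd streams form one task and the even streams another. Each per-task variable has capacity 2. The shared things are link $\mathsf A_k\to\mathsf B_k$ and server $\mathsf C_k$, for $k<m$. There are at most $6m$ things and $6m$ constraints.

*Delays:* Stream 1 has demand $2+\xi_t$, and all other streams have demand 3. At load $y$, thing $i$ has base delay $p_iy$. Here $p_i=3$ for server $\mathsf A_1$, $p_i=2$ for links $\mathsf A_k\to\mathsf C_{k-1}$, and $p_i=1$ otherwise. Add $|y-2|/2$ on shared things, and add $\psi^\pm(y-1-\xi_t)/2$ on server $\mathsf A_1$. All slopes lie in $[1/2,7/2]$.

For stream $k$, assign multiplier 3 to $\mathsf A_k$, multiplier 2 to $\mathsf B_k$ and $\mathsf A_{k-1}$, and multiplier 1 to its other nodes. Each link's $p_i$ is the multiplier drop across it, and each server's $p_i$ is its node's multiplier. The total base delay is therefore $\boldsymbol\lambda^\top\mathbf d_t-\boldsymbol\lambda^\top\mathbf g_t(\mathbf x)$.

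Consider the point at which all constraints are tight and all added terms are minimal. Server $\mathsf A_1$ carries $1+\xi_t\pm a$, so main route 1 carries $1\mp a$. If main route $k$ carries $1-\delta$, both detours of stream $k+1$ carry $1+\delta$, and its main route carries $1-2\delta$. Hence main route $k$ carries $1\mp2^{k-1}a$. This point is the unique minimizer provided that $2^{m-1}a\le1$ and $|\xi_t|+a\le1$. Only the load of server $\mathsf A_1$ varies with $t$.

*Shortfall:* Let $\Delta_i$ be the cumulative load of thing $i$ minus its cumulative optimal load. The added terms are minimal at the optimum, so $\mathrm{Reg}_T^i\ge p_i\Delta_i$. Also,

$$\sum_ip_i\Delta_i=-\boldsymbol\lambda^\top\sum_t\mathbf g_t(\mathbf x_t)\ge-3\sqrt{6m}\,\mathrm{Fit}_T.$$

For link $\mathsf B_m\to\mathsf C_m$, these inequalities give

$$|\Delta|\le\sum_i[\mathrm{Reg}_T^i]^++3\sqrt{6m}\,\mathrm{Fit}_T\le21mW_T=7NW_T.$$

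Without a hit, the values of $\Delta$ under the two signs differ by $2^maT$. In that case,

$$W_T^++W_T^-\ge2^maT/(7N).\tag{10}$$

For a deterministic learner, take $a=\min\{2^{-m-1},V/(6T)\}$ and choose $\xi_t\in\{-3a,3a\}$ to avoid a hit. Then $\mathbb V\le V$, and (10) gives (8).

For a randomized learner, take $a=\min\{2^{-m-1},V/(8T^2)\}$ and draw the $\xi_t$ independently and uniformly from $[-4aT,4aT]$. The capacity conditions hold because $V\le1$. Moreover, $\mathbb V\le8aT^2\le V$, and (10) holds with probability at least $1/2$. Some sign and realization thus have $\mathbb E[W_T]\ge2^maT/(28N)$, which gives the stated bound. ∎

## Appendix D
## Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Write $\mathbf u=\mathbf u_t$, and scale $\mathbf v$ so that $\mathbf v\sqsubseteq\mathbf u-\mathbf x$. Then $\mathbf u-\mathbf v\in\mathcal P_t$. Every convex $\phi:\mathbb R\to\mathbb R$ satisfies

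$$\phi(x_i+v_i)-\phi(x_i)\le\phi(u_i)-\phi(u_i-v_i).$$

Taking $\phi=f_t^i$ and summing gives $\mathbf c^\top\mathbf v\le f_t(\mathbf u)-f_t(\mathbf u-\mathbf v)\le0$. If $\mathbf c^\top\mathbf v=0$, then $\mathbf u-\mathbf v$ is another minimizer and has strictly larger norm. Taking $\phi(y)=y^2/2$ then gives $\mathbf x^\top\mathbf v<0$. ∎

*Proof of Lemma 2:* For $\mathbf w\in\ker\mathbf A$, define

$$\Phi(\mathbf w,\rho):=\{\mathbf v\in\ker\mathbf A:\ \mathbf v\sqsubseteq\mathbf w,\ |\mathbf v-\mathbf w|\le I\kappa\rho,\ v_i=0\text{ if }|w_i|<\rho\}.$$

This set is nonempty. Indeed, decompose $\mathbf w$ by F1 and delete the terms whose support meets $\{i:|w_i|<\rho\}$. Each deleted term has a nonzero entry of magnitude below $\rho$, and hence $\ell_\infty$-norm below $\kappa\rho$. The correspondence $\Phi(\cdot,\rho)$ has compact convex values. Its graph is closed because the condition $|w_i|<\rho$ is open.

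Given a vector $\mathbf v_j$ for each guess $(\mathbf y_j,\rho_j)$, let $\mathcal C_k$ be the intersection of the sets $\operatorname{conv}\{\mathbf v_j:j\in S\}$ over all $S\subseteq\mathcal S_k$ carrying more than $I/(I+1)$ of the weight. Any $I+1$ such subsets share a member, so $\mathcal C_k\ne\emptyset$ by Helly's theorem. The set $\mathcal C_k$ is compact and convex, and has a closed graph as a function of the $\mathbf v_j$. By definition:

$(*)$ If a convex set omits a point of $\mathcal C_k$, then the guesses of $\mathcal S_k$ whose vectors lie outside that set carry at least $1/(I+1)$ of the weight.

*Choice of the Decision:* Let $\epsilon=s/R$. Let $\mathbf x$ range over $\mathcal P_{t-1}$, and let the $\mathbf v_j$ and $\mathbf m_1,\mathbf m_2$ range over $\{\mathbf v\in\ker\mathbf A:|\mathbf v|\le R\}$. Kakutani's theorem on this compact convex product yields a solution of

$$\mathbf v_j\in\Phi(\mathbf y_j-\mathbf x,\rho_j),\qquad\mathbf m_k\in\mathcal C_k,\qquad\mathbf x=\Pi(\mathbf x+\mathbf m_1+\epsilon\mathbf m_2),$$

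where $\Pi$ is the Euclidean projection onto $\mathcal P_{t-1}$.

Each $\mathbf x+\mathbf v_j$ belongs to $\mathcal P_{t-1}$. By convexity, so does $\mathbf x+(\mathbf m_1+\epsilon\mathbf m_2)/(1+\epsilon)$. The projection inequality at this point forces

$$\mathbf m_1+\epsilon\mathbf m_2=\mathbf0.$$

Thus $|\mathbf m_1|\le s$. Since $\mathbf x+\mathbf m_1$ is a convex combination of points $\mathbf x+\mathbf v_j$ with $j\in\mathcal S_1$, property 1 follows.

*Marking:* Mark guess $j$ if $\mathbf v_j\ne\mathbf0$ and $\mathbf v_j\notin\mathcal H$. If $|\mathbf u_t-\mathbf y_j|<\rho_j$, then $\mathbf u_t-\mathbf x$ has the same strict signs as $\mathbf v_j$ on the support of $\mathbf v_j$. By Lemma 1, such a guess is never marked.

The hypothesis on $\mathcal S_2$ makes all its vectors nonzero. If $\mathbf m_2\notin\mathcal H$, apply $(*)$ to $\mathcal S_2$ and $\mathcal H$. Otherwise $\mathbf m_1\in-\mathcal H$, and we apply $(*)$ to $\mathcal S_1$ and the complement of $-\mathcal H$. Vectors in $-\mathcal H$ are nonzero and lie outside $\mathcal H$, so their guesses are marked. This proves property 2. ∎

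## Appendix E
## Proof of Lemma 3

For $\sigma\ge s$, put $h=\sigma/\Gamma$. A *$\sigma$-track* is a sequence $\mathbf w_1,\dots,\mathbf w_{2n}\in h\mathbb Z^I$ with

$$\operatorname{dist}(\mathbf w_1,\mathcal X)\le h,\qquad\sum_\tau|\mathbf w_{\tau+1}-\mathbf w_\tau|\le Mh.$$

The *inner* family consists of the $s$-tracks with $\operatorname{dist}(\mathbf w_1,\mathcal K)\le h$. The *outer* family consists of the $\sigma$-tracks with $\sigma\in\{s,2s,4s,\dots\}$, $\sigma\le R$, and $\operatorname{dist}(\mathbf w_1,\mathcal K)>4\sigma$. Each track keeps its own $h$ and starts with weight one.

*Procedure:* Suppose the $\tau$th slot of the test is slot $t$.

1. Delete every track with $\operatorname{dist}(\mathbf w_\tau,\mathcal P_{t-1})>h$.
2. Give each remaining track a guess $(\mathbf y,3h)$ with $|\mathbf y-\mathbf w_\tau|\le h$.
3. Apply Lemma 2, with the inner family as $\mathcal S_1$ and the outer family as $\mathcal S_2$.
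4. Halve the weight of each marked track. Charge the slot to one family in which at least $1/(I+1)$ of the weight was marked.

Stop as soon as a family is *exhausted*, meaning that it is empty or has been charged $n$ times. Answer NO if the inner family is exhausted, and YES otherwise. Fewer than $2n$ slots are used.

Every guess has $|\mathbf y-\mathbf w_1|\le(M+1)h$, and $3I\kappa h+(M+1)h=\sigma$. Property 1 of Lemma 2 therefore gives $\operatorname{dist}(\mathbf x,\mathcal K)\le3s$. Each outer guess then satisfies

$$|\mathbf y-\mathbf x|>4\sigma-(M+1)h-3s\ge3I\kappa h,$$

so property 2 applies.

*Weight of an Exhausted Family:* There are at most $100T$ scales, and at most $(R/h+3)^I\le(103T\Gamma)^I$ starting points per scale. Their product is at most $e^{IM}$.

The motion of a track can be encoded by $M$ steps in $h\{-1,0,1\}^I$, assigned in order to its transitions. The number of encodings is at most

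$$3^{IM}\binom{2n+M}{M}\le\big(3^Ie(128I^2+1)\big)^M\le e^{7IM}.$$

Each family thus starts with weight at most $e^{8IM}$. A charge multiplies its weight by at most $1-1/(2I+2)\le e^{-1/(4I)}$. An exhausted family has weight at most $e^{8IM-16IM}<2^{-M}$.

*A Surviving Track:* Suppose $\Lambda\nu\le\sigma$, or equivalently $3\nu\le Mh$. Start at a lattice point nearest to $\mathbf u$. Before each later slot $t$, stay put if within $h$ of $\mathbf u_{t-1}$, and otherwise jump to a lattice point nearest to $\mathbf u_{t-1}$. Stay put after the test ends.

A jump follows a displacement $\delta>h/2$ of the minimizer since the previous placement, and has length at most $\delta+h\le3\delta$. This sequence is therefore a $\sigma$-track, and it is never deleted.

Its guess is within $2h$ of $\mathbf u_{t-1}$, so it can be marked only when $|\mathbf u_t-\mathbf u_{t-1}|\ge h$. This happens at most $M$ times. Its weight stays at least $2^{-M}$, so a family containing it cannot be exhausted.

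If $\mathbf u\in\mathcal K$ and $\Lambda\nu\le s$, this track with $\sigma=s$ is inner, which proves claim 1. If $D:=\operatorname{dist}(\mathbf u,\mathcal K)>10\max\{s,\Lambda\nu\}$, choose $\sigma=2^ks\in(D/10,D/5]$. The track is then outer, which proves claim 2. ∎

## Appendix F
## Proof of Theorem 4

At most $T$ cycles begin within the horizon. Complete the last one by repeating the data of slot $T$, which adds no variation.

Let cycle $k$ start from $(\mathbf y_k,r_k)$, so that $R/T\le r_k\le2R$. The *minimizers of cycle $k$* are those of its slots and of the preceding slot. Let $\nu_k$ be their $\ell_\infty$ variation, and let $e_k$ be the $\ell_\infty$ distance from $\mathbf y_k$ to the first of them. Put $\nu_0=0$ and $\omega_k=\Lambda(\nu_{k-1}+\nu_k)$. Then $\sum_k\nu_k\le\mathbb V$.

*Step 1 (Radii):* Either $r_k\ge R$, or the previous cycle ended with YES. By Lemma 3,

$$e_k\le1.1r_k+11\Lambda\nu_{k-1}.\tag{11}$$

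Every minimizer $\mathbf u$ of cycle $k$ hence satisfies $|\mathbf u-\mathbf y_k|\le1.1r_k+11\omega_k$.

Suppose $\omega_k\le r_k/200$. Then $|\mathbf u-\mathbf y_k|\le1.2r_k$. In line 4, YES implies $u_i-y_{k,i}\le0.2r_k$ for all minimizers of the cycle, and NO implies $u_i-y_{k,i}\ge-0.2r_k$. Thus $|\mathbf u-\mathbf y_{k+1}|\le0.7r_k$. Line 6 cannot return NO, and $r_{k+1}=\max\{3r_k/4,R/T\}$.

Otherwise $r_k<200\omega_k$, and $|\mathbf u-\mathbf y_{k+1}|\le1.6r_k+11\omega_k\le331\omega_k$. A test in line 6 with $r\ge331\omega_k$ cannot return NO, so $r_{k+1}\le662\omega_k$.

In both cases, $r_{k+1}\le3r_k/4+R/T+662\omega_k$. Summing and using (11) gives

$$\sum_k(r_k+e_k)=\mathcal O(R+\Lambda\mathbb V),\tag{12}$$

where the sum includes the state after the last cycle.

*Step 2 (Errors Within a Cycle):* Lines 3 and 4 use at most $2nI+1$ slots, each with $\ell_\infty$ error at most $3r_k+2e_k+\nu_k$.

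Line 6 runs $L_k\le2+\log_2(r_{k+1}/r_k)$ tests, whose radii sum to at most $2r_{k+1}$. A test of radius $r$ has error at most $2r+e_{k+1}+\nu_k$ per slot. The total for line 6 is therefore at most

$$2n\big(4r_{k+1}+L_ke_{k+1}+L_k\nu_k\big).\tag{13}$$

Since $L_k=\mathcal O(\log2T)$, we have $\sum_kL_k\nu_k=\mathcal O(\mathbb V\log2T)$.

*Step 3 (The Terms $L_ke_{k+1}$):* Let $F(e,r):=e[\ln(e/r)]^+$, with $F(0,r)=0$. Because $e[\ln(r'/e)]^+\le r'$,

$$e_{k+1}\ln(r_{k+1}/r_k)\le F(e_{k+1},r_k)-F(e_{k+1},r_{k+1})+r_{k+1}.$$

The function $F(\cdot,r_k)$ is nondecreasing. Its slope is at most $1+e_k/r_k$ on $[0,e_k+r_k]$, and at most $1+\ln T$ on $[0,R]$. Since $e_{k+1}\le\min\{R,e_k+r_k+\nu_k\}$,

$$F(e_{k+1},r_k)\le F(e_k,r_k)+r_k+e_k+(1+\ln T)\nu_k.$$

The $F$ terms telescope, and $F(e_1,r_1)=0$. By (12),

$$\sum_kL_ke_{k+1}=\mathcal O(R+\Lambda\mathbb V+\mathbb V\log2T).\tag{14}$$

Combining (12)–(14), and adding at most $R$ for the first slot, yields

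$$\sum_{t=1}^T|\mathbf x_t-\mathbf u_t|=\mathcal O\big(nI(R+\Lambda\mathbb V)+n\mathbb V\log2T\big).$$

Now $n=64I^2M$, $nI\Lambda=192I^3\Gamma$, and $\log2T=\mathcal O(M)$. The right side is thus $\mathcal O(I^4\kappa\mathbb V+I^3M^2(R+\mathbb V))$. Multiplying by $\sqrt I$ to pass to the Euclidean norm proves (9). ∎

## References

[1] T. Chen, Q. Ling, Y. Shen, and G. B. Giannakis, "Heterogeneous online learning for 'thing-adaptive' fog computing in IoT," *IEEE Internet Things J.*, 2018, doi: 10.1109/JIOT.2018.2860281.

[2] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, vol. 65, no. 24, 2017.

[3] X. Cao and K. J. R. Liu, "Online convex optimization with time-varying constraints and bandit feedback," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[4] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867.

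[5] H. Gokcesu and S. S. Kozat, "Universal online convex optimization with minimax optimal second-order dynamic regret," arXiv:1907.00497.

[6] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE CDC*, 2016.

[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[8] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425.

[9] Y. Cai *et al.*, "Efficient online inverse optimization with $O(d)$ regret," arXiv:2609.13440.

[10] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Learning to price against a moving target," in *Proc. ICML*, 2021.

[11] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, no. 4, 1990.

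[12] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616.

[13] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, no. 4, 1978.

[14] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. ACM STOC*, 2024.

[15] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089.

[16] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, no. 2, 1998.
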